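\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\C}{\mathsf{cost}}
\newcommand{\idN}{\mathsf{idNumber}}
\newcommand{\binN}{\mathsf{binNumber}}
\newcommand{\DS}{\mathsf{DSusingBPC}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\sh}{\mathsf{share}}

\begin{document}
\title{A Simpler Analysis of First-fit for\\ Online Drone Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simpler Analysis of First-fit for Online Drone Scheduling}
\institute{}
\maketitle

\begin{abstract}
In \emph{last-mile delivery} with a truck and identical drones, each request occupies a drone for an interval of time and consumes part of its battery. The \textsc{online drone scheduling} problem asks to choose a drone for each request at its launch time, using as few drones as possible. Jana et al.\ showed that greedy interval coloring followed by first-fit bin packing is $2.7$-competitive. Their proof imports the classical weight-function analysis of first-fit. We give a short, self-contained proof of the same theorem, for the same algorithm and with no additive constant. One backward pass through $m$ first-fit bins rearranges their items into $m-1$ disjoint sets, none of which has room for a second copy of any of its members. These sets are then counted by dividing one unit among the members of each in proportion to their costs. The proof needs no hand-designed weight function, no amortization inequality, and no separate treatment of lightly loaded bins.

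\keywords{Online Algorithm \and Drone Scheduling \and Bin Packing \and First-fit}
\end{abstract}

\section{Introduction}
\label{sec:intro}
A delivery truck can act as a moving base for drones that carry parcels over the last mile. Murray and Chu~\cite{MC} introduced this kind of cooperation as a routing problem. When the route of the truck is fixed, a delivery is described by a time interval and a battery cost. Jana and Mandal~\cite{JM23,JM26} gave offline approximation algorithms for minimizing the number of drones in this setting. The problem is \emph{bin packing with conflicts} on an interval graph. The approach of coloring the conflict graph and packing each color class separately was analyzed by Jansen and \"Ohring~\cite{JO} and by Epstein and Levin~\cite{EL}. Jana, Italiano, Kashyop, Konstantinidis, Kosinas, and Mandal~\cite{source} applied it to requests that appear online. Their algorithm $\DS$ is $3$-competitive with next-fit, and their main result~\cite[Theorem~2]{source} is that it is $2.7$-competitive with first-fit.

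The difficulty of that result lies in two facts that it quotes from the theory of bin packing: under a suitable weight function, any feasible bin weighs at most $1.7$, and $m$ first-fit bins together weigh at least $m-1$. This analysis goes back to~\cite{GGU,JDUGG,GGJY}. The simplest version we know is that of Sgall~\cite{Sgall12,Sgall14}; see also D\'osa and Sgall~\cite{DS}. There, the weight of an item is $6/5$ of its size plus a bonus, defined by four formulas with breakpoints $1/6$, $1/3$, and $1/2$. A first-fit bin can weigh less than one, so an amortization lemma combines the scaled size of one bin with the bonus of a later bin. That lemma needs the earlier bin to be at least $2/3$ full and the later bin to hold at least two items. The bins that fail these conditions must then be identified and accounted for separately.

In this work, we move items between bins instead of moving weight. A single exchange rule, which treats all bins alike and uses no numerical thresholds, replaces the whole lower bound on the weight of the first-fit packing. Each set that it produces receives exactly one unit by definition, and it only remains to bound what an optimal bin can collect.

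Several ingredients are borrowed. The algorithm, its implementation, and the split of $2.7$ into $1$ for coloring and $1.7$ for packing are as in~\cite{source}. Overfilling a bin with an item of a later bin is the usual way to prove the factor $2$ for next-fit. Distributing unit costs over elements and adding them up over an optimal solution is standard, as in Chv\'atal's analysis of set cover~\cite{Chvatal}, and shares proportional to size are the payment rule of Bil\`o's bin packing game~\cite{Bilo}. As in the classical proofs, we distinguish optimal bins by their largest items. We have not found the exchange rule, or its combination with proportional shares, in earlier work.

\subsection{Our Contribution}
\begin{itemize}
\item We show that $m$ first-fit bins yield $m-1$ disjoint \emph{saturated} sets (Lemma~\ref{lem:exchange}), and that items which fit into $K$ bins contain at most $1.7K$ disjoint saturated sets (Lemma~\ref{lem:count}). The constant arises as $1+\frac12+\frac15$.
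\item We deduce that $\DS$ with first-fit uses at most $2.7$ times the optimal number of drones on every input (Theorem~\ref{thm:main}). No result on bin packing or interval graphs is assumed.
\item For completeness, we include the standard arguments for the $O(\log n)$ update time, where $n$ is the number of requests received, and for the ratio $3$ of the next-fit version. We claim no novelty for these.
\end{itemize}

\subsection{Preliminaries}
We scale the battery budget to $1$. An \emph{item} is an object with a cost in $(0,1]$. We use the same letter for an item and its cost, although distinct items may have equal costs. For a set $S$ of items, $\C(S)$ is their total cost. A \emph{bin} is a set with $\C(S)\le 1$. An item is \emph{large} if its cost exceeds $1/2$, and \emph{small} otherwise.

\medskip
\noindent\textbf{Organization:} Section~\ref{sec:algorithm} recalls the problem and the algorithm. Section~\ref{sec:analysis} contains the new analysis and the main theorem. Section~\ref{sec:conclusion} concludes.

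\section{Drone scheduling through coloring and packing}
\label{sec:algorithm}
We use the model of~\cite{source}.

\begin{definition}
{\bf (\textsc{Online Drone Scheduling})}
Each request is an interval $I=[l,r]$ with a cost in $(0,1]$, and all endpoints are distinct. The request is revealed no later than time $l$ and is assigned a drone at time $l$. The intervals of each drone must be pairwise disjoint and have total cost at most $1$. The number of drones is to be minimized.
\end{definition}

Let $\ALG$ and $\OPT$ be the numbers of drones used by the algorithm and by an optimal offline schedule. The algorithm is \emph{$c$-competitive} if $\ALG\le c\cdot\OPT$ on every input. Algorithm~\ref{alg:main} names each drone by a pair $(\idN,\binN)$. The first entry prevents overlaps and the second enforces the budget.

\begin{algorithm}[h]
\caption{$\DS$ with first-fit, from~\cite{source}}
\label{alg:main}
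\DontPrintSemicolon
\If{an interval $I$ starts}{
  $\idN(I)\gets$ the least positive integer not currently held; $I$ now holds it\;
  $\binN(I)\gets$ the first bin of this $\idN$, in order of opening, with room for $I$; a new bin is opened if there is none\;
  assign $I$ to the drone $(\idN(I),\binN(I))$\;
}
\If{an interval $I$ ends}{release $\idN(I)$\;}
\end{algorithm}

\subsection{Computing $\idN$}
Let $g$ be the largest $\idN$ used.

\begin{lemma}
\label{lem:id}
The schedule is feasible, and some $g$ intervals have a common point. In particular, $g\le\OPT$.
\end{lemma}
\begin{proof}
If two intervals intersect, the later one starts while the earlier one still holds its $\idN$, so they get different drones. Line~3 respects the budget. When an interval receives the number $g$, the numbers $1,\dots,g-1$ are held by intervals that contain its left endpoint. These $g$ intervals need different drones in any schedule. \qed
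\end{proof}

\subsection{Computing $\binN$}
Regard the intervals as items. Fix an $\idN$, and let $P_1,\dots,P_m$ be the final contents of its bins in order of opening. An item enters a bin only after failing to fit into every earlier one, and loads never decrease. Hence
\begin{equation}
\label{eq:ff}
\C(P_i)+x>1\qquad\text{for every item } x\in P_{i+1}\cup\dots\cup P_m .
\end{equation}
This is the only property of first-fit that the competitive analysis uses.

\subsection{Data structures}
\begin{lemma}
\label{lem:time}
Each update takes $O(\log n)$ worst-case time, where $n$ is the number of requests received so far.\footnote{This is the meaning of $n$ in the section of~\cite{source} on first-fit. The abstract of~\cite{source} takes $n$ to be the maximum number of active requests for both strategies, but its body states that version only for next-fit, as we do in Remark~\ref{rem:nf}.}
\end{lemma}
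\begin{proof}
Keep the upcoming endpoints in one min heap and the released $\idN$s in another. A counter supplies a new $\idN$ when the second heap is empty. For each $\idN$, keep its bins in a balanced search tree in order of opening, and store at each node the largest remaining capacity in its subtree. The value at the root tells whether a new bin is needed. If it is not, descend from the root: go left if the left subtree has a bin with enough room, otherwise stop if the current bin has enough room, and otherwise go right. Every structure has $O(n)$ entries, and an update makes $O(1)$ operations of logarithmic cost. \qed
\end{proof}

\section{Analysis of first-fit through saturated sets}
\label{sec:analysis}
Property~\eqref{eq:ff} compares a bin with the items of \emph{other} bins. We turn it into a property that compares a set with its \emph{own} items.

\begin{definition}
{\bf (saturated set)}
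A nonempty set $S$ of items is saturated if $\C(S)+x>1$ for every $x\in S$.
\end{definition}
These sets serve only for counting. Their cost is allowed to exceed $1$.

\subsection{Constructing saturated sets}
\begin{lemma}
\label{lem:exchange}
If nonempty bins $P_1,\dots,P_m$ satisfy~\eqref{eq:ff}, then their items contain $m-1$ pairwise disjoint saturated sets.
\end{lemma}
\begin{proof}
Pick up any item of $P_m$ and visit $P_{m-1},\dots,P_1$ in this order. At $P_i$, put down the item being carried, and then pick up a cheapest item $s$ of the enlarged set, possibly the same item. Let $S_i$ be the set left behind.

The item put down came from a later bin, so the enlarged set costs more than $1$ by~\eqref{eq:ff}. Thus $\C(S_i)+x\ge\C(S_i)+s>1$ for every $x\in S_i$. The sets $S_i$ are nonempty because $|S_i|=|P_i|$, and disjoint because an item left behind never moves again. \qed
\end{proof}

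For example, none of the first-fit bins $\{0.05,0.7\}$, $\{0.3,0.3\}$, $\{0.45\}$ is saturated. The pass turns them into the saturated sets $\{0.3,0.7\}$ and $\{0.3,0.45\}$, with $0.05$ left over.

\subsection{Counting saturated sets}
\begin{lemma}
\label{lem:count}
If a collection of items can be packed into $K$ bins, then it contains at most $1.7K$ pairwise disjoint saturated sets.
\end{lemma}
\begin{proof}
Fix a family of disjoint saturated sets. Give each member $x$ of a set $S$ the share $\sh(x)=x/\C(S)\le1$, and give all other items share $0$. The shares add up to the number of sets. It therefore suffices to show that the shares in any bin add up to at most $1.7$.

Let $x$ be a small member of a saturated set of cost $D$. Since $\{x\}$ is not saturated, the set has another member $y$. Then
\[
D>1-x \qquad\text{and}\qquad 2D\ge (D+y)+x>1+x ,
\]
and adding the two gives $3D>2$. So every small item satisfies
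\begin{equation}
\label{eq:share}
\sh(x)\le\min\Bigl\{\frac{x}{1-x},\ \frac{2x}{1+x},\ \frac{3x}{2}\Bigr\}.
\end{equation}

By the third bound, a bin with no large item collects at most $3/2$. In any other bin, the large item collects at most $1$, and the remaining items have total cost less than $1/2$. We show that they collect at most $\frac12+\frac15$.

\smallskip
\noindent\emph{Case 1: all remaining items cost at most $1/3$.}
We use the first bound, $f(x)=x/(1-x)$, which is convex and increasing with $f(0)=0$. While two of the costs lie strictly between $0$ and $1/3$, move them apart, keeping their sum, until one reaches $0$ or $1/3$. By convexity, $\sum f(x)$ does not decrease. As the total is below $1/2$, we end with at most one nonzero cost, or with $1/3$ and one cost below $1/6$. Hence the shares add up to at most $f(\frac13)+f(\frac16)=\frac12+\frac15$.

\smallskip
\noindent\emph{Case 2: some remaining item has cost $x>1/3$.}
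By the second bound,
\[
\sh(x)\le\frac{2x}{1+x}=\frac12+\frac{3}{2(1+x)}\Bigl(x-\frac13\Bigr)\le\frac12+\frac65\Bigl(x-\frac13\Bigr).
\]
The other remaining items have total cost less than $\frac12-x<\frac16$. By the first bound, each of them collects at most $\frac65$ times its cost. The shares thus add up to at most $\frac12+\frac65(x-\frac13)+\frac65(\frac12-x)=\frac12+\frac15$. \qed
\end{proof}

\subsection{The competitive ratio}
The lemmas combine to give the theorem of Jana et al.

\begin{theorem}
\label{thm:main}
Algorithm $\DS$ with first-fit is a deterministic $2.7$-competitive algorithm for \textsc{online drone scheduling}. Its worst-case update time is $O(\log n)$, where $n$ is the number of requests received so far.
\end{theorem}
\begin{proof}
Feasibility and the update time are Lemmas~\ref{lem:id} and~\ref{lem:time}. Applying Lemma~\ref{lem:exchange} to the bins of each of the $g$ $\idN$s gives $\ALG-g$ pairwise disjoint saturated sets. An optimal schedule packs all the items into $\OPT$ bins. By Lemmas~\ref{lem:count} and~\ref{lem:id},
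\[
\ALG\le 1.7\cdot\OPT+g\le 2.7\cdot\OPT .
\]
This completes the proof. \qed
\end{proof}

The following two remarks are not needed for Theorem~\ref{thm:main}.

\begin{remark}
\label{rem:nf}
The next-fit version~\cite[Theorem~1]{source} tries only the newest bin of each $\idN$. Two consecutive bins then cost more than $1$ together, so an $\idN$ with $m$ bins has total cost at least $(m-1)/2$. All requests together cost at most $\OPT$, so $\ALG\le 2\cdot\OPT+g\le3\cdot\OPT$. Only one bin is stored for each $\idN$. Thus, apart from the queue of upcoming endpoints, allotting a drone takes $O(\log(g+1))$ time. By Lemma~\ref{lem:id}, $g$ is at most the maximum number of simultaneously active requests.
\end{remark}

\begin{remark}
Any proof of Theorem~\ref{thm:main} also proves the classical bound for first-fit. Suppose that first-fit uses $m$ bins on a list that can be packed into $K$ bins. Multiply all costs by $1-\delta$, with $\delta>0$ so small that no decision of first-fit changes. Present the list as disjoint intervals, followed by $K$ later intervals of cost $\delta$ with a common point. Then $\OPT=K$ and $\ALG\ge m+K-1$, so the theorem gives $m\le1.7K+1$. There are lists with $K\to\infty$ and $m/K\to1.7$~\cite{JDUGG}, so the same instances show that $2.7$ cannot be lowered for this algorithm.
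\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We have proved from first principles that the first-fit algorithm of Jana et al.\ for \textsc{online drone scheduling} is $2.7$-competitive. The bin packing part of the proof consists of one exchange pass and one estimate of proportional shares. The pass relies on property~\eqref{eq:ff}, which best-fit need not satisfy, whereas the weight-function method also covers best-fit~\cite{Sgall12}. It would be interesting to find an exchange argument for that strategy, and to see whether saturated sets can shorten the proof of the sharper bound $\lfloor1.7K\rfloor$ for ordinary first-fit~\cite{DS}.

\end{document}
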